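# Expressive Power of Deep Homomorphism Networks without Degree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Homomorphism Networks (DHNs) aggregate messages over the matches of conjunctive queries. Ten Cate et al. characterized DHNs with max aggregation by the unary negation fragment UNFO of first-order logic (FO). Their characterizations for sum and mean require bounded degree and connected patterns, and they left the general case open. We remove both restrictions for all networks built from piecewise polynomial functions with rational coefficients. Sum aggregation corresponds to a logic of linear inequalities between query counts, and mean aggregation to a logic of linear inequalities between sampling probabilities. We then determine the first-order power of mean aggregation, with no assumption on the functions used: an FO property of finite databases is expressible by a mean-DHN if and only if it is definable in UNFO. This remains true when mean is mixed with max, median, or any other aggregation that depends only on relative frequencies.

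## 1 Introduction

Graph Neural Networks (GNNs) exchange messages along single edges and therefore cannot detect even short cycles. Deep Homomorphism Networks (DHNs) [12] exchange messages along the matches of arbitrary patterns. A pattern is the same thing as a conjunctive query (CQ), so DHNs run directly on relational databases, and one may ask which database queries they express.

Ten Cate, Funk, Kimelfeld, Lutz, Schönherr, and Soeteman [5] settled this question for max aggregation: the answer is UNFO. For sum and mean, their exact characterizations assume that the degree is bounded and that all patterns are connected [5, Theorems 7 and 10]. Without these assumptions, they place sum-DHNs between two logics, UQAFO and HML+C, and give only a lower bound for mean-DHNs. Soeteman et al. [16] later identified DHNs with monadic neuro-relational programs. They also characterized the unrestricted programs, which may compute intermediate relations of any arity, by a logic over weighted structures.

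**Our contributions.** We characterize sum-DHNs and mean-DHNs on all databases and for all patterns, provided that their functions are piecewise polynomial with rational coefficients (Theorem 1). For sum, all such networks collapse to the simple ones, which use only truncated ReLU. The matching logic is modeled on the Presburger logics for GNNs with eventually constant activations [4, 13]. For GNNs, however, the collapse fails, since ReLU is strictly stronger than truncated ReLU [2, 4]. We also confirm the conjecture of [5] that the HML+C upper bound is strict, and show that the logics for sum and mean are incomparable (Theorem 2).

Our technically hardest result extends the max part of [5, Theorem 7] to other aggregations. Following [3], we ask which FO properties a class of networks expresses. For mean-DHNs the answer is exactly UNFO (Theorem 3). The closest earlier results are those of Schönherr and Lutz [15] on local mean-GNNs, relative to monadic second-order logic, and of Ahvonen et al. [1] on GNNs with mean global readout. For GNNs, one can unravel the input without changing the output. DHNs see cycles, so we need a different route to tree-like structures.

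All proofs are in the appendix.

## 2 Preliminaries

**Databases and Homomorphisms.** Fix a finite schema. We assume positive arities, as nullary facts can be handled by a case distinction. A *structure* $A$ is a finite nonempty set of values together with a set of facts over them, and $|A|$ is the number of values. A *database* is a structure in which every value occurs in a fact. We write $A^a$ for $A$ with distinguished value $a$. A *pattern* is a pointed structure $F^\bullet$, and $\mathrm{Hom}(F^\bullet,A^a)$ is the set of homomorphisms from $F$ to $A$ that send $\bullet$ to $a$. Connectedness and distance refer to the Gaifman graph.

**Deep Homomorphism Networks.** We use the definitions of [5]. A DHN starts with the empty vector at every value and applies finitely many layers. Given the current vectors $\lambda$, a layer evaluates at each value $a$ finitely many *homomorphism queries*

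$$\mathsf{agg}\Big\{\!\!\Big\{\prod_{v\in F}\mu_v(\lambda(h(v)))\ \Big|\ h\in \mathrm{Hom}(F^\bullet,A^a)\Big\}\!\!\Big\}.$$

It obtains the new vector of $a$ by applying a *combination function* to the results. The $\mu_v$ are *transformation functions*, product and aggregation act component-wise, and $\mathsf{mean}(\emptyset)=\max(\emptyset)=0$. A *classification function* maps the final vector to $0$ or $1$.

The *width* of a DHN is the largest number of values in a pattern, and the DHN is *connected* if all its patterns are. It is *simple* if every transformation and combination function is a rational affine map followed by $\mathrm{ReLU}^*(x)=\min(1,\max(0,x))$, and classification compares one component with a rational threshold. In a *Heaviside-simple* DHN, each component may use the indicator function of $x\ge0$ in place of $\mathrm{ReLU}^*$.

A function $f:\mathbb R^d\to\mathbb R$ is *piecewise polynomial* if there are finitely many polynomials over $\mathbb Q$ such that, on each set where their signs are constant, $f$ agrees with a polynomial over $\mathbb Q$. These functions are closed under composition. They include all feed-forward networks with rational parameters and ReLU, leaky ReLU, $\mathrm{ReLU}^*$, or Heaviside activation. A DHN is *piecewise polynomial* if all components of its transformation, combination, and classification functions are.

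**UNFO and HML.** Homomorphism modal logic (HML) has the syntax

$$\varphi(x)::=\neg\varphi(x)\mid\varphi(x)\vee\varphi(x)\mid\exists\bar y\,\psi(x,\bar y),$$

where $\psi$ is a conjunction of relational atoms and unary formulas $\varphi(z)$. For formulas in one free variable, HML and UNFO have the same expressive power [6], which is also that of max-DHNs [5, Theorem 7].

## 3 Logical Characterizations on All Databases

Our two logics share the rule

$$\varphi(x)::=\neg\varphi(x)\mid\varphi(x)\vee\varphi(x)\mid c_1t_1(x)+\dots+c_nt_n(x)\ge c,$$

with integers $c_i,c$. They differ in their terms $t_i$.

In *Presburger HML (PHML)*, a term has the form $\#\bar y.\psi(x,\bar y)$ with $\psi$ as in HML, and it counts the satisfying tuples $\bar y$. Both $\bar y$ and $\psi$ may be empty. PHML can be seen as a fragment of HML+C without number variables, or as a fragment of the counting logic of [10]. A formula is *connected* if the relational atoms of each term connect all of $x,\bar y$.

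In *sampling HML (SHML)*, a term has the form $\Pr[\sigma]\,\eta$, where the *plan* $\sigma$ is a possibly empty sequence of steps $(z_i,\bar y_i,\nu_i)$. Here:

- $\bar y_i$ is a tuple of fresh variables;
- $z_i$ is $x$ or a variable from an earlier step;
- $\nu_i(z_i,\bar y_i)$ is a conjunction of relational atoms;
- $\eta$ is a conjunction of unary formulas in $x$ and the variables of the plan.

Step $i$ draws $\bar y_i$ uniformly from the tuples that satisfy $\nu_i$ at the current value of $z_i$, and aborts if there are none. The term denotes the probability that no step aborts and $\eta$ holds. A formula is *connected* if each $\nu_i$ connects all of $z_i,\bar y_i$. The ratio quantifiers of [5] are expressible with one-step plans. In particular, both logics contain HML.

**Theorem 1.** *On the class of all databases:*

1. *Piecewise polynomial sum-DHNs, simple sum-DHNs, and PHML have the same expressive power.*
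2. *Piecewise polynomial mean-DHNs, Heaviside-simple mean-DHNs, and SHML have the same expressive power.*

*Both points remain true if all networks and formulas are required to be connected.*

Point 1 may be unexpected, because ReLU networks pass unbounded numbers between layers, whereas a formula passes only truth values. The explanation is that $\mathrm{ReLU}(t)$ is the product of $t$ and the truth value of $t\ge0$. A later layer can recompute $t$ by attaching the patterns of $t$ to its own pattern, so only the truth value needs to be stored.

Some restriction on the functions is unavoidable. With arbitrary functions, a sum-DHN can test membership of the out-degree in any set of natural numbers, and no countable logic can do that.

**Theorem 2.**

1. *No piecewise polynomial sum-DHN expresses that a vertex has even out-degree.*
2. *PHML and SHML are incomparable in expressive power.*

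Since HML+C defines even degree [5, Section 5], Point 1 shows that the inclusion in [5, Theorem 14] is strict. Since a mean is a quotient of two sums, Point 2 shows that the collapse to simple sum-DHNs fails once division is allowed.

## 4 Mean Aggregation and Unary Negation

An aggregation function is *scale-invariant* if its value does not change when all multiplicities are multiplied by the same positive integer. Examples are max, min, mean, median, and variance. A DHN is *scale-invariant* if all its aggregation functions are. Its other functions are arbitrary and need not be continuous or computable.

**Theorem 3.** *For every FO-definable property $P$ of pointed databases, the following are equivalent:*

1. *$P$ is definable in UNFO.*
2. *$P$ is expressible by a mean-DHN.*
3. *$P$ is expressible by a scale-invariant DHN.*

*If $k\ge2$ bounds the arities and the width of the network in Point 3, then $P$ has an HML definition in which every CQ has at most $k$ variables. If the network is connected, this definition can be chosen connected.*

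Thus mean aggregation adds no FO property to those of max aggregation. For example, *local transitivity*,

$$\forall yz\,\big(E(x,y)\wedge E(y,z)\to E(x,z)\big),$$

is not definable in UNFO [5, Proposition 8 and its proof]. Hence no mean-DHN expresses it, whatever its patterns, depth, and functions.

The substantial implication is from Point 3 to Point 1. Suppose that a formula $\varphi$ and a network $\mathcal N$ both define $P$. We transform a database $D$ in five steps, each invisible to one of the two:

$$D\ \overset{\mathcal N}{\sim}\ A\ \overset{\varphi}{\sim}\ E\ \overset{\mathcal N}{\sim}\ T\ \overset{\varphi}{\sim}\ T^+\ \overset{\mathcal N}{\sim}\ T^\circ .$$

The structure $A$ satisfies extension axioms over $D$ and reproduces the pattern frequencies of $D$ exactly. The structure $E$ satisfies the same axioms, but its pattern counts can also be realized by a locally tree-like assembly $T$ of large and small pieces. Adding further small pieces gives $T^+$. The counts of $T^+$ can be realized with small pieces alone, which gives $T^\circ$. Finally, the truth of $\varphi$ in $T^\circ$ is determined by finitely many HML properties of $D$. Since $\mathcal N$ may be discontinuous, all counts must match exactly.

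Several ingredients are classical. Extension axioms are used as in Fagin [8]. The reduction of subgraph counts to 2-connected ones goes back to Whitney [17], and the independence of connected counts to [7]. The combination of locally acyclic covers with Gaifman locality is due to Otto [14].

## 5 Conclusion and Limitations

The exact characterizations of sum-DHNs and mean-DHNs need neither a degree bound nor connected patterns. Moreover, UNFO is the first-order part of all scale-invariant DHNs taken together.

**Limitations.** Theorem 1 does not cover sigmoid activation or layer normalization, and its collapse enlarges the patterns. Our translations into mean-DHNs use Heaviside activation, so for continuous mean-DHNs we obtain only upper bounds. We do not characterize the first-order part of sum-DHNs, and we leave open whether Theorem 3 extends to monadic second-order logic.

## A Proofs for Section 3

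### A.1 Proof of Theorem 1

We treat sum with PHML and mean with SHML simultaneously. Each term defines a function on pointed databases. Let $\mathcal T$ be the $\mathbb Q$-linear span of these functions. The next lemma adapts the gluing product of labeled graphs [11].

**Lemma 4.**

1. *If $f_1,\dots,f_d\in\mathcal T$ and $g$ is piecewise polynomial, then $g(f_1,\dots,f_d)\in\mathcal T$.*
2. *If $f_v\in\mathcal T$ for each value $v$ of a pattern $F^\bullet$, then $\mathcal T$ contains the function*
$$D^a\mapsto\mathsf{agg}\Big\{\!\!\Big\{\prod_v f_v(D^{h(v)})\ \Big|\ h\in\mathrm{Hom}(F^\bullet,D^a)\Big\}\!\!\Big\}.$$

*Proof.* Using the empty tuple or the empty plan, the constant $1$ and the indicator function of every formula are terms. Terms are also closed under products. After renaming bound variables apart,

$$\#\bar y.\psi\cdot\#\bar y'.\psi'=\#\bar y\bar y'.(\psi\wedge\psi'),\qquad \Pr[\sigma]\eta\cdot\Pr[\sigma']\eta'=\Pr[\sigma\sigma'](\eta\wedge\eta').$$

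Hence $\mathcal T$ is closed under polynomials over $\mathbb Q$. After clearing denominators, every sign condition on a member of $\mathcal T$ is a formula, so its indicator lies in $\mathcal T$. Now $g(f_1,\dots,f_d)$ is a finite sum of products of such indicators and polynomials in the $f_i$. This proves Point 1.

In Point 2, multilinearity lets us assume that every $f_v$ is a term. Write $F^\bullet$ as a conjunction $\nu(x,\bar y)$, identifying its values with the variables. For sum, let $f_v=\#\bar y_v.\psi_v(v,\bar y_v)$ with pairwise disjoint fresh tuples $\bar y_v$. The required term counts the assignments to $\bar y$ and all $\bar y_v$ that satisfy $\nu\wedge\bigwedge_v\psi_v$.

For mean, let $f_v=\Pr[\sigma_v]\eta_v$. Take the step $(x,\bar y,\nu)$, follow it by all plans $\sigma_v$, each started at its variable $v$, and test $\bigwedge_v\eta_v$. Given the outcome of the first step, these plans run independently, so the probability is the required mean. If there is no homomorphism, both quantities are $0$. ∎

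By Lemma 4 and induction on the layers, all components computed by a piecewise polynomial DHN lie in $\mathcal T$, and so does its output $f$. The DHN is therefore equivalent to the formula $f\ge1$.

For the converse, we evaluate subformulas from the inside out, as in [3, 5]. All stored components lie in $[0,1]$, so they can be copied from layer to layer using the pattern with one value and no facts. Negation and disjunction are computed by $\mathrm{ReLU}^*(1-b)$ and $\mathrm{ReLU}^*(b+b')$. A conjunction of $j\ge0$ truth values is $\mathrm{ReLU}^*(b_1+\dots+b_j-j+1)$.

A PHML term is the result of one sum query. The pattern consists of its relational atoms, and $\mu_v$ computes the conjunction of the unary formulas at $v$. As the terms are integers, the truth value of $\sum c_it_i\ge c$ is $\mathrm{ReLU}^*(\sum c_it_i-c+1)$.

An SHML term is computed by induction on the length of its plan. For the empty plan it is a conjunction. Otherwise the first step is some $(x,\bar y,\nu)$. Each later step and each conjunct of $\eta$ descends from exactly one variable $v$ among $x,\bar y$ through the later steps. Those descending from $v$ form a term $t_v$ with a shorter plan. The whole term is the mean query with pattern $\nu$ in which $\mu_v$ selects the component holding $t_v$. A linear inequality between stored terms is decided by one Heaviside unit.

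All constructions in both directions preserve connectedness. ∎

### A.2 Proof of Theorem 2

*Point 1.* Consider the star with edges from a center to $n$ leaves. We claim that for large $n$, every PHML formula has a constant truth value at the center and a constant truth value at the leaves. Assume this for the formulas inside a term $\#\bar y.\psi$. Group the assignments to $\bar y$ by the set of variables sent to the center. Each group has $n^j$ members for some fixed $j$. For large $n$, either all of them satisfy $\psi$ or none does, independently of $n$. So the term is eventually a polynomial in $n$, both at the center and at a leaf. The claim follows because polynomials have eventually constant sign. Now apply Theorem 1.

*Point 2.* Local transitivity is a comparison of two CQ counts [5], so it is in PHML. By Theorems 1 and 3, it is not in SHML.

For the other direction we use a fooling-set argument, as in communication complexity. For a set $X$ of primes at most $n$, let $L_X$ consist of a fact $R(v)$ and, disjointly, one star for each $p\in X$. The center of this star satisfies $P$ and has $p$ successors, exactly one of which satisfies $R$. Define $L'_X$ likewise, with $Q$ in place of $P$ and without $v$. Let $D_{X,Y}$ be the disjoint union of $L_X$ and $L'_Y$. For the plan $\sigma=(x,y,\top),(y,z,E(y,z))$, the SHML formula

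$$\Pr[\sigma](P(y)\wedge R(z))=\Pr[\sigma](Q(y)\wedge R(z))$$

holds at $v$ iff $\sum_{p\in X}1/p=\sum_{p\in Y}1/p$, that is, iff $X=Y$.

Let $\varphi$ be a PHML formula. Each of its terms is a product of counts of connected components. For every component that does not contain the free variable of its term, record its counts within $L_X$ and within $L'_X$, evaluating subformulas in $D_{X,X}$. There are $n^{O(1)}$ possible records and $2^{\Omega(n/\log n)}$ sets $X$. For large $n$, some $X\ne Y$ thus have the same record.

By induction on subformulas, truth values in $D_{X,Y}$ agree with those in $D_{X,X}$ on $L_X$, and with those in $D_{Y,Y}$ on $L'_Y$. Indeed, the component of the free variable is mapped into one side, and all other components have the recorded counts. So $\varphi$ does not distinguish $D_{X,X}^v$ from $D_{X,Y}^v$. ∎

## B Proofs for Section 4

In Theorem 3, Point 1 implies Point 2 by Theorem 1, and Point 2 trivially implies Point 3. For the remaining implication, let a scale-invariant DHN $\mathcal N$ and an FO formula $\varphi(x)$ define $P$, and let $k\ge2$ bound the width and the arities. We conjoin both with the statement that every value occurs in a fact, which a max-DHN of width $k$ can check. They then agree on all structures.

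Let $q\ge1$ bound the quantifier rank of $\varphi$. By Gaifman's theorem [9], $\varphi$ is equivalent to a Boolean combination of

- formulas $\psi(x)$ whose quantifiers are relativized to an $r$-ball around $x$, and
- sentences asserting that such a $\psi$ holds at $s$ values of pairwise distance greater than $2r$.

Fix $\rho\ge k$ that bounds all $r$, all $s$, and the quantifier ranks of all $\psi$. Put $M=\rho+1$.

Now fix a structure $D$ with set of values $V$. A fact is a *loop* if it involves only one value, and *proper* otherwise. A *colored structure* is a structure $A$ with a homomorphism $\pi:A\to D$ such that $a$ and its *color* $\pi(a)$ always carry the same loops. A proper fact $R(\bar a)$ is *admissible* if $R(\pi(\bar a))\in D$. A colored structure is thus given by a colored set and an arbitrary set of admissible facts.

Maps between colored structures must preserve colors. We write $\hom(F,A)$ and $\mathrm{inj}(F,A)$ for the numbers of homomorphisms and injective homomorphisms. The *blow-up* $B[s]$ replaces every value $b$ of $B$ by $s$ *twins* of $b$, and contains a fact iff its projection is in $B$.

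### B.1 Generic Structures

A colored structure $A$ is *generic* if it has the following extension property. Let $X$ be a set of at most $q$ values, let $*$ be a new value of some color $u$, and let $\Phi$ be a set of admissible facts on $X\cup\{*\}$ that contain $*$. Then $A$ has a value $y\notin X$ of color $u$ such that the proper facts of $A$ on $X\cup\{y\}$ that contain $y$ are exactly those of $\Phi$, with $y$ in place of $*$.

**Lemma 5.** *In generic structures, the truth of $\varphi$ at a value depends only on its color.*

*Proof.* Between any two generic structures, the extension property lets Duplicator maintain a color-preserving partial isomorphism for $q$ rounds of the Ehrenfeucht–Fraïssé game. ∎

**Lemma 6.** *There is a generic $A$ such that, for all $a$, the network $\mathcal N$ accepts $A^a$ iff it accepts $D^{\pi(a)}$.*

*Proof.* Identify $V$ with $\mathbb Z_m$, put $d=kq+1$, and let $n$ be large. The values of $A$ are the triples $(J,i,z)$ with $J\subseteq[d]$, $|J|=q$, $i\in[n]$, and $z\in\mathbb Z_m^d$. The color of a triple is the sum of the coordinates of $z$.

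The *view* of a tuple of values is obtained by restricting each of its vectors $z$ to the union of its sets $J$. For each symbol $R$ and each view $w$ of matching length, choose a bit $\xi(R,w)$. It is $1$ if all entries of $w$ are equal, and an independent fair coin otherwise. Let $G$ be the structure whose facts are the $R(\bar a)$ with $\xi(R,\mathrm{view}(\bar a))=1$. It contains all loops. Let $A$ consist of those facts of $G$ that $\pi$ maps into $D$. Then $A$ is a colored structure.

*Genericity.* Fix $X,u,\Phi$. At most $q$ distinct vectors can be separated by $q-1$ coordinates. So we can choose $J$ of size $q$ on which the distinct $z$-components in $X$ remain distinct. Fix $z$ with coordinate sum $u$, and put $y_i=(J,i,z)$ for each of the at least $n-q$ indices $i$ not used in $X$.

Consider the tuples over $X\cup\{y_i\}$ that contain both $y_i$ and a member of $X$. Their views are nonconstant and pairwise distinct, also across different $i$. Hence the $y_i$ realize $\Phi$ independently, each with probability at least some $c>0$ that does not depend on $n$. There are $O(n^q)$ choices of $X,u,\Phi$, and $n^q(1-c)^{n-q}\to0$. We may thus fix $n$ and $\xi$ such that $A$ is generic.

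*Frequencies.* Let $F^\bullet$ be a pattern of $\mathcal N$ and let $a$ be a value. The set $\mathrm{Hom}(F^\bullet,G^a)$ is nonempty, as it contains the constant map. For $g$ in this set, let $j(g)$ be the least coordinate outside all sets $J$ in the image of $g$. It exists because $d>kq$.

For each $v\ne\bullet$ separately, we may add any element of $\mathbb Z_m$ to coordinate $j(g)$ of the vector of $g(v)$. This changes neither $j(g)$ nor the view of the image of any fact. It therefore defines an action of $\mathbb Z_m^{|F|-1}$ on $\mathrm{Hom}(F^\bullet,G^a)$ that translates the colors of the non-distinguished values. Consequently, all maps $h:F\to V$ with $h(\bullet)=\pi(a)$ arise as $\pi\circ g$ for the same positive number of $g$.

Such a $g$ is a homomorphism to $A$ iff $\pi\circ g$ is a homomorphism to $D$. So $g\mapsto\pi\circ g$ maps $\mathrm{Hom}(F^\bullet,A^a)$ onto $\mathrm{Hom}(F^\bullet,D^{\pi(a)})$ with fibers of equal size. By scale invariance and induction on the layers, $a$ and $\pi(a)$ receive the same vectors. ∎

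### B.2 Regular Structures and Profiles

A colored structure $A$ is *regular of order $n\ge1$* if it has $n$ values of each color and the following holds. For every connected colored $F$ with $|F|\le k$ and every $v\in F$, the number of homomorphisms sending $v$ to $a$ is the same for all $a$ of color $\pi(v)$. This number is then $t(F,A):=\hom(F,A)/n$.

A *block* is a colored structure with at least two values whose Gaifman graph is connected and has no cut vertex. Let $\mathcal H$ be the finite set of blocks with at most $k$ values, up to isomorphism. We regard $\hom(\cdot,A)$ and $\mathrm{inj}(\cdot,A)$ as vectors in $\mathbb R^{\mathcal H}$. The *profile* of a regular structure of order $n$ is $\mathrm{inj}(\cdot,A)/n$.

**Lemma 7.** *Let $A,A'$ be regular with the same profile, and let $\pi(a)=\pi(a')$. Then $\mathcal N$ accepts $A^a$ iff it accepts $A'^{a'}$.*

*Proof.* We first show $t(F,A)=t(F,A')$ for all connected colored $F$ with $|F|\le k$, by induction on $|F|$. If $|F|=1$, both numbers are $1$. If $F$ has a cut vertex, it is the union of two smaller connected structures that share one value, and $t$ is the product of the two corresponding numbers.

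Otherwise $F$ is a block. By Möbius inversion, $\hom(F,\cdot)-\mathrm{inj}(F,\cdot)$ is a fixed linear combination of the functions $\hom(F',\cdot)$, where $F'$ ranges over the proper quotients of $F$ that identify only values of equal color. These quotients are smaller connected colored structures. The claim follows from the induction hypothesis and the equality of profiles.

Now let $F^\bullet$ be a pattern of $\mathcal N$, and let $h\in\mathrm{Hom}(F^\bullet,D^{\pi(a)})$. Color $F$ by $h$, add the loops of the colors, and call the connected components $F_1,\dots,F_c$. If $A$ has order $n$, the number of $g\in\mathrm{Hom}(F^\bullet,A^a)$ with $\pi\circ g=h$ is

$$n^{c-1}\prod_{i=1}^c t(F_i,A).$$

The numbers for $A$ and $A'$ thus differ by a positive rational factor independent of $h$. By scale invariance and induction on the layers, all values of a given color receive the same vector in both structures. ∎

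### B.3 Locally Tree-Like Structures

A *kit* $\mathcal K$ is a finite list of pairs $(B,s)$, where $B$ is a colored structure and $s\ge1$ is an integer. It is *ample* if every pair in it occurs at least $M$ times. Its *profile* is

$$\sum_{(B,s)\in\mathcal K}\mathrm{inj}(\cdot,B[s])/s,$$

where repeated entries are counted repeatedly.

We assemble a kit into a structure. Take $n$ values of each color, with $n$ divisible by every $s$. For each entry $(B,s)$, take $n/s$ copies of $B[s]$, called *pieces*. For each $b\in B$, match the $n$ twins of $b$ in these pieces bijectively with the values of color $\pi(b)$. This defines a bipartite *incidence multigraph* on values and pieces, in which the edges at a piece correspond to its elements.

Replace this multigraph by a finite covering graph that has a constant number of sheets and girth greater than $4\rho+2$. Such a covering exists by residual finiteness of free groups: label the edges with distinct free generators, and take the voltage cover for a finite quotient in which no nontrivial reduced word of length at most $4\rho+2$ vanishes. Then take $\rho$ disjoint copies of the result.

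Finally, give every value the loops of its color, and transfer the facts of every piece to the incident values. We call the resulting colored structure a *realization* of $\mathcal K$.

**Lemma 8.** *A realization $T$ of $\mathcal K$ is regular and has the same profile as $\mathcal K$.*

*Proof.* For a value $a$, let $U(a)$ be the substructure induced by the values at distance at most $2\rho$ from $a$ in the incidence graph. It contains the $\rho$-ball of $a$. By the girth bound, it consists of the pieces at distance less than $2\rho$, attached to each other as a tree. For every entry $(B,s)$ and every $b\in B$, each value of color $\pi(b)$ is a twin of $b$ in exactly one piece for that entry. Since twins are interchangeable, the pointed isomorphism type of $U(a)$ depends only on $\pi(a)$. As $k\le\rho$, the structure $T$ is regular, say of order $n'$.

Two pieces share at most one value, so every edge of the Gaifman graph belongs to a unique piece. A cycle of length at most $k$ with edges in several pieces would yield a cycle of length at most $2k$ in the incidence graph. Any two distinct edges of a block lie on a common cycle. Hence every copy of a member of $\mathcal H$ lies in exactly one piece. There are $n'/s$ pieces for the entry $(B,s)$, which gives the profile. ∎

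We assign *types* to colors, relative to a kit. Let $\theta_0(u)$ be the set of symbols that form a loop at $u$. The type $\theta_{j+1}(u)$ consists of $\theta_0(u)$ and a set of isomorphism types of labeled pointed structures. These are the structures $B[s]^b$ with $(B,s)\in\mathcal K$ and $\pi(b)=u$, in which every color $v$ is replaced by the label $\theta_j(v)$. Types do not depend on the multiplicities in the kit, and they can be compared across different base structures $D$.

**Lemma 9.** *Let $T,T'$ realize ample kits over $D,D'$, with types $\theta,\theta'$. Suppose that $\theta_\rho$ and $\theta'_\rho$ have the same range and that $\theta_\rho(\pi(a))=\theta'_\rho(\pi(a'))$. Then $T\models\varphi(a)$ iff $T'\models\varphi(a')$.*

*Proof.* A *branch of height $0$* at a value is that value with its loops. A *branch of height $j+1\le\rho$* consists of the value, all but at most one of the pieces at it, and, at every other value of such a piece, the branch of height $j$ that omits this piece.

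We claim that two pointed branches of height $j$ whose roots have the same level-$j$ type agree on all formulas of quantifier rank $\rho$. This is clear for $j=0$. For the induction step, both roots have pieces of the same labeled isomorphism types. By ampleness, each type is represented at least $\rho$ times in either branch. On two pieces of the same type, together with the branches attached to them, Duplicator wins the $\rho$-round game by following the isomorphism and using the inductive strategies on the attached branches. On the whole branches, she pairs each newly visited piece at the root with an unused piece of the same type. At most $\rho$ pieces are visited, so she wins. This proves the claim.

The structure $U(a)$ is a branch of height $\rho$ and contains the $\rho$-ball of $a$. So the truth of each local formula $\psi$ from the Gaifman form is determined by the level-$\rho$ type. A realization consists of $\rho$ disjoint isomorphic parts. Therefore each sentence of the Gaifman form holds iff its $\psi$ holds somewhere, and this is determined by the range of $\theta_\rho$. ∎

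### B.4 Matching a Generic Structure with a Kit

The following lemma connects generic structures with tree-like ones. Its proof takes the rest of this subsection.

**Lemma 10.** *There are a regular generic structure $E$ and an ample kit $\mathcal K$ with the same profile, such that $\mathcal K$ contains $(H,1)$ for every $H\in\mathcal H$.*

If $\mathcal H$ is empty, there are no admissible facts. We then take $q+1$ values of each color and the empty kit. From now on, assume $\mathcal H\neq\emptyset$.

Let $\Lambda$ be the lattice of all $\mathbf x\in\mathbb Z^{\mathcal H}$ in which $x_H$ is divisible by the number $\mathrm{aut}(H)$ of automorphisms of $H$. The quotient $\mathrm{inj}(H,A)/\mathrm{aut}(H)$ is the number of copies of $H$ in $A$, not necessarily induced. This has two consequences.

- **(L1)** The vectors $\mathbf e_H=\mathrm{inj}(\cdot,H)$, for $H\in\mathcal H$, form a $\mathbb Z$-basis of $\Lambda$. Indeed, the matrix of copy counts is unitriangular when $\mathcal H$ is ordered by the total number of values and facts. We put $\mathbf e=\sum_H\mathbf e_H$.
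- **(L2)** If a group $\Gamma$ of order coprime to $k!$ acts freely on $A$ by automorphisms, then $\mathrm{inj}(\cdot,A)/|\Gamma|\in\Lambda$. Indeed, the stabilizer of a copy of $H$ acts freely on $|H|\le k$ values and is therefore trivial.

In particular, $\mathrm{inj}(\cdot,B[s])/s\in\Lambda$ whenever $s$ is coprime to $k!$.

**Lemma 11.** *The vectors $\hom(\cdot,B)$, with $B$ a colored structure, span $\mathbb R^{\mathcal H}$.*

*Proof.* Otherwise, some nontrivial combination $\sum_Hc_H\hom(H,B)$ vanishes for all $B$. Choose $H_0$ with $c_{H_0}\ne0$ and as few facts as possible. Obtain $B$ from $H_0$ by replacing each value $b$ with $w_b\ge1$ twins. Then $\hom(H,B)$ is a polynomial in the $w_b$, in which the coefficient of $\prod_bw_b$ counts the bijective homomorphisms $H\to H_0$. If $c_H\neq0$, such a map is an isomorphism, by minimality. Hence $c_{H_0}\mathrm{aut}(H_0)=0$, a contradiction. ∎

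Fix structures $B_1,\dots,B_{|\mathcal H|}$ such that the vectors $\mathbf b_i=\hom(\cdot,B_i)$ form a basis. Put $\mathbf b=\sum_i\mathbf b_i$, and let $\|\cdot\|$ be the maximum norm with respect to this basis. Let $\delta_s$ be the linear map that multiplies coordinate $H$ by $s^{|H|-1}$.

A piece $B_i[s]$ contributes roughly $\delta_s\mathbf b_i$ to a profile. To hit a profile exactly, we correct the rounding error made at each scale with pieces of the next smaller scale.

**Lemma 12.** *There are a prime $\beta>k$ and positive integers $j_0,K$ with the following property. If $\mathbf x\in\Lambda$, $j\ge j_0$, and*

$$\|\delta_{\beta^j}^{-1}\mathbf x-K\mathbf b\|\le K/4,$$

*then $\mathbf x$ is the profile of an ample kit that contains $(H,1)$ for every $H\in\mathcal H$.*

*Proof.* Blocks have at least two values, so we can choose a prime $\beta>k$ with $\|\delta_\beta^{-1}\mathbf b\|\le1/4$. Put

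$$\mathbf w_{i,j}=\mathrm{inj}(\cdot,B_i[\beta^j])/\beta^j\in\Lambda.$$

Since $\mathrm{inj}(H,B_i[s])=s^{|H|}\hom(H,B_i)+O(s^{|H|-1})$, the vectors $\delta_{\beta^j}^{-1}\mathbf w_{i,j}$ converge to $\mathbf b_i$ as $j\to\infty$. Choose $j_0$ such that for all $j\ge j_0$ these vectors have norm at most $2$, and every vector within distance $1/2$ of $\mathbf b$ is a nonnegative combination of them. Scaling by $K$ and rounding the coefficients down to multiples of $M$ gives the following, for every $K$ and with $C=2M|\mathcal H|$.

> **(∗)** If $j\ge j_0$ and $\|\mathbf y-K\mathbf b\|\le K/2$, then $\mathbf y=\delta_{\beta^j}^{-1}\sum_im_i\mathbf w_{i,j}+\mathbf r$, where the $m_i$ are nonnegative multiples of $M$ and $\|\mathbf r\|\le C$.

Next, choose $c$ so large that whenever $\|\mathbf r\|\le C$, all coordinates of $c\mathbf e+\delta_{\beta^{j_0}}\mathbf r$ in the basis $(\mathbf e_H)$ are at least $M$. Finally, choose $K$ so large that $\|\delta_{\beta^{j_0}}^{-1}c\mathbf e\|\le K/4$, and $\|\delta_\beta\mathbf r\|\le K/4$ whenever $\|\mathbf r\|\le C$.

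We argue by induction on $j$. In both cases below we apply (∗), take $m_i$ entries $(B_i,\beta^j)$ for each $i$, and consider the remainder $\mathbf x'=\mathbf x-\sum_im_i\mathbf w_{i,j}\in\Lambda$.

If $j=j_0$, apply (∗) to $\mathbf y=\delta_{\beta^j}^{-1}(\mathbf x-c\mathbf e)$. Then $\mathbf x'=c\mathbf e+\delta_{\beta^{j_0}}\mathbf r$. By (L1) and the choice of $c$, we have $\mathbf x'=\sum_Hn_H\mathbf e_H$ with integers $n_H\ge M$. Add $n_H$ entries $(H,1)$ for each $H$.

If $j>j_0$, apply (∗) to $\mathbf y=\delta_{\beta^j}^{-1}\mathbf x-K\delta_\beta^{-1}\mathbf b$. Then $\delta_{\beta^{j-1}}^{-1}\mathbf x'=K\mathbf b+\delta_\beta\mathbf r$. Add the kit that the induction hypothesis provides for $\mathbf x'$. ∎

It remains to find a regular generic structure whose profile satisfies the hypothesis of Lemma 12. For a finite group $\Gamma$, a *$\Gamma$-structure* is a colored structure on $V\times\Gamma$, colored by the first component and invariant under left multiplication in the second. It is regular of order $|\Gamma|$. We first show that a little invariant noise makes such a structure generic.

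**Lemma 13.** *Fix $0<\varepsilon\le1/2$. Take a $\Gamma$-structure with $|\Gamma|=n$ odd, and toggle each orbit of admissible facts independently with probability $\varepsilon$. The result is generic with probability $1-o(1)$ as $n\to\infty$, uniformly in the group and the structure.*

*Proof.* Fix $X,u,\Phi$, and let $Y\subseteq\Gamma$ be the set of second components in $X$. For $g\notin Y$, let $\Psi_g$ be the set of admissible facts on $X\cup\{(u,g)\}$ that contain $(u,g)$. These sets are pairwise disjoint and have bounded size.

Suppose that some $\gamma\ne1$ maps a fact of $\Psi_g$ to a fact of $\Psi_{g'}$. The first fact is proper, so it contains a value with second component $y\in Y$. Then $\gamma g$ and $\gamma y$ are distinct members of $Y\cup\{g'\}$. There are three cases.

1. Both lie in $Y$. Then $g\in YY^{-1}Y$.
2. $\gamma g=g'$ and $\gamma y\in Y$. Then $g'\ne g$ and $g'\in YY^{-1}g$.
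3. $\gamma y=g'$ and $\gamma g\in Y$. Then $g'y^{-1}g\in Y$.

If $g'=g$ in Case 3, then $(y^{-1}g)^2\in y^{-1}Y$. Squaring is a bijection in a group of odd order, so this holds for $O(1)$ elements $g$. Discard these and the elements of $YY^{-1}Y$. By Cases 2 and 3, each remaining $g$ is in conflict with $O(1)$ others. We can thus select $\Omega(n)$ elements $g$ such that all facts in their sets $\Psi_g$ lie in pairwise distinct orbits.

The selected values $(u,g)$ realize $\Phi$ independently, each with probability at least $\varepsilon^{O(1)}$. The failure probability is exponentially small in $n$, and there are only $O(n^q)$ choices of $X,u,\Phi$. ∎

*Proof of Lemma 10.* Take $\beta,j_0,K$ from Lemma 12. Let $B$ be the disjoint union of $K$ copies of each $B_i$. Blocks are connected, so $\hom(\cdot,B)=K\mathbf b$.

*Step 1: a regular structure with the right approximate counts.* Let $p>\max(k,|B|)$ be a prime, and let $\Gamma_0$ be the group of upper unitriangular $3\times3$ matrices over $\mathbb F_p$. It has order $p^3$. A noncentral subgroup $Z$ of order $p$ has $p$ conjugates. Choose $\gamma_b\in\Gamma_0$, for $b\in B$, such that the subgroups $Z_b=\gamma_b^{-1}Z\gamma_b$ are distinct. Their pairwise intersections are then trivial, and the cosets $Z\gamma_b$ are disjoint.

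For each of the $p^2$ cosets $gZ$, place a copy of $B[p]$ on $V\times\Gamma_0$, putting the twins of $b$ on $\{\pi(b)\}\times gZ\gamma_b$. We again call these copies pieces. Their union, with all required loops added, is a $\Gamma_0$-structure $E_0$.

In this step, implicit constants are independent of $p$. Each value of color $\pi(b)$ is a twin of $b$ in exactly one piece. Hence every value lies in $O(1)$ pieces and has $O(p)$ neighbors. The set $gZ\gamma_b$ is a left coset of $Z_b$, and left cosets of different $Z_b$ share at most one element. Hence two distinct pieces share $O(1)$ values.

We claim that for all $H\in\mathcal H$,

$$\hom(H,E_0)=p^{|H|+2}\hom(H,B)+O(p^{|H|+1}).\tag{1}$$

Each of the $p^2$ pieces receives $p^{|H|}\hom(H,B)$ homomorphisms. Only $O(p^3)$ maps have their image in two pieces, and each of them is counted $O(1)$ times. As $|H|\ge2$, this fits into the error term.

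Now let $f:H\to E_0$ be a homomorphism that is not a homomorphism into any single piece. Assign to each proper fact of $H$ a piece that contains its image. This is also possible when the image is a loop: the $\mathbf b_i$ form a basis, so $\hom(H,B)>0$, and every color of $H$ occurs in $B$. Not all facts are assigned the same piece. As $H$ is connected, two proper facts with a common value $w$ are assigned different pieces.

The Gaifman graph of $H$ without $w$ is connected, so there are $O(p^3\cdot p^{|H|-2})$ choices for $f$ outside $w$. Each of the two facts contains a value other than $w$, which leaves $O(1)$ choices for the two pieces. Their intersection leaves $O(1)$ choices for $f(w)$. This proves (1).

For an integer $t\geq 1$, put $\Gamma=\Gamma_0\times\mathbb Z_t$. For a $\Gamma$-structure $S$, put

$$\mathbf h(S)=\delta_{pt}^{-1}\hom(\cdot,S)/|\Gamma|.$$

The blow-up $E_0[t]$ is a $\Gamma$-structure, and coordinate $H$ of $\mathbf h(E_0[t])$ equals $\hom(H,E_0)/p^{|H|+2}$. By (1), we can fix $p$ such that $\|\mathbf h(E_0[t])-K\mathbf b\|\le K/12$ for all $t$.

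*Step 2: noise.* Let $t\equiv1\pmod{k!}$, so that $|\Gamma|=p^3t$ is coprime to $k!$ and in particular odd. Obtain $E$ from $E_0[t]$ as in Lemma 13. There are $|\Gamma|^{|H|}$ color-preserving maps from $H$ to $V\times\Gamma$. For each of them, the noise changes whether it is a homomorphism with probability at most $\varepsilon$ times the number of facts of $H$. The expectation of $\|\mathbf h(E)-\mathbf h(E_0[t])\|$ is therefore at most $C'\varepsilon$, with $C'$ independent of $t$ and $\varepsilon$.

By Markov's inequality, we can fix $\varepsilon$ such that this distance is at most $K/12$ with probability at least $1/2$. Together with Lemma 13, this gives for every large $t\equiv1\pmod{k!}$ a generic $\Gamma$-structure $E$ with $\|\mathbf h(E)-K\mathbf b\|\le K/6$.

*Step 3: the exact profile.* The profile $\mathbf x$ of $E$ lies in $\Lambda$ by (L2). Only $O(|\Gamma|^{|H|-1})$ maps from $H$ are noninjective, so $\delta_{pt}^{-1}\mathbf x=\mathbf h(E)+O(1/t)$. Let $j\to\infty$, and choose $t\equiv1\pmod{k!}$ with $|pt-\beta^j|\le p\cdot k!$. Then $pt/\beta^j\to1$, and hence

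$$\|\delta_{\beta^j}^{-1}\mathbf x-K\mathbf b\|\le K/6+o(1).$$

For large $j$, Lemma 12 provides the required kit. ∎

### B.5 Proof of Theorem 3

Take $A$ from Lemma 6, and $E$ and $\mathcal K$ from Lemma 10. Their common profile $\mathbf x$ lies in $\Lambda$, by Step 3. Obtain $\mathcal K^+$ from $\mathcal K$ by adding $c$ further entries $(H,1)$ for every $H\in\mathcal H$. These pairs already occur in $\mathcal K$, so the two kits define the same types.

The profile of $\mathcal K^+$ is $\mathbf x+c\mathbf e$. By (L1), for large $c$ it equals $\sum_Hn_H\mathbf e_H$ with integers $n_H\ge M$. It is thus also the profile of an ample kit $\mathcal K^\circ$ whose entries are exactly the pairs $(H,1)$ with $H\in\mathcal H$. If $\mathcal H$ is empty, all three kits are empty.

Let $T,T^+,T^\circ$ realize $\mathcal K,\mathcal K^+,\mathcal K^\circ$. Recall that $\varphi$ and $\mathcal N$ agree on all structures. For each $u\in V$, the truth value of $\varphi$ at $u$ in $D$ is therefore passed on to the values of color $u$

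- in $A$, by Lemma 6;
- in $E$, by Lemma 5;
- in $T$, by Lemmas 7 and 8;
- in $T^+$, by Lemma 9;
- in $T^\circ$, by Lemmas 7 and 8.

Let $\theta_j^D$ denote the types defined by $\mathcal K^\circ$. They depend only on $D$ and $k$. The number $\rho$ was chosen independently of $D$. By Lemma 9, whether $D\models\varphi(u)$ thus depends only on $\theta^D_\rho(u)$ and the range of $\theta^D_\rho$.

We now show by induction on $j$ that only finitely many types $\tau$ of level $j$ occur across all $D$, and that each is defined by a connected HML formula $\chi_\tau(x)$ whose CQs have at most $k$ variables. For $j=0$, take a conjunction of loop atoms and negated loop atoms.

For the induction step, consider a pointed structure $F^\bullet$ with between $2$ and $k$ values whose Gaifman graph is connected and has no cut vertex. Let $\ell$ label its values with types of level $j$, such that each value carries exactly the loops recorded in its label. There are finitely many such labeled structures up to isomorphism, and all labeled structures in $\theta^D_{j+1}(u)$ have this form. By definition, $(F^\bullet,\ell)$ occurs in $\theta_{j+1}^D(u)$ iff some homomorphism $h:F^\bullet\to D^u$ satisfies $\theta^D_j\circ h=\ell$. Writing $F^\bullet$ as a conjunction $\nu(x,\bar y)$, this is expressed by

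$$\exists\bar y\,\Big(\nu(x,\bar y)\wedge\bigwedge_{v\in F}\chi_{\ell(v)}(v)\Big).$$

Every type of level $j+1$ is a Boolean combination of these formulas and loop atoms. This completes the induction.

It follows that $P$ is defined by a Boolean combination of the formulas $\chi_\tau(x)$ and $\exists y\,\chi_\tau(y)$, with $\tau$ of level $\rho$. This is an HML formula whose CQs have at most $k$ variables, and so $P$ is definable in UNFO.

Finally, suppose that the original network for $P$ is connected, and let pointed databases $D^u$ and $D'^{u'}$ have the same type of level $\rho$. Passing to the disjoint union of $D$ and $D'$ changes neither the output of that network nor the truth of the connected formulas $\chi_\tau$. In the union, $u$ and $u'$ have the same type, so they agree on $P$. Hence $P$ is defined by a disjunction of formulas $\chi_\tau(x)$, which is connected. ∎
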